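# Identification of Insurance Models with Hidden Prevention and Private Damage Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the identification of risk and risk aversion when each insuree privately knows her own damage distribution and can take hidden actions that change the frequency and size of her accidents. Utility is CARA, prevention has a monetary cost, and accidents are Poisson given the type and the action. The analyst observes coverage choices and the claims above the deductible. With a differentiable continuum of coverages, the joint distribution of risk aversion and claim intensity is identified among buyers of interior deductibles. With two coverages and moral hazard, we assume exogenous menus, deductibles in a compact positive range and full variation in premiums. If types satisfy an ordering condition, an arbitrarily small variation in one deductible identifies the joint distribution although the prevention technology is unknown. If types satisfy only a continuity condition, the distribution of risk aversion is identified if and only if the two deductibles can be arbitrarily close. When deductibles are fixed, we derive the sharp identified set.

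## 1 Introduction

An insuree may buy little coverage because she is a good risk, because she tolerates risk, or because she can protect herself cheaply. The first explanation is that of Rothschild and Stiglitz (1976). The second is documented by Finkelstein and McGarry (2006) and Cohen and Einav (2007). The third goes back to Ehrlich and Becker (1972). The three have different implications for the value of insurance. Empirical studies that combine them typically rely on parametric specifications. See Einav, Finkelstein, Ryan, Schrimpf and Cullen (2013) for health insurance and Jeziorski, Krasnokutskaya and Ceccarini (2016) for automobile insurance.

Aryal, Perrigne and Vuong (2016), hereafter APV, separate the first two explanations without parameterizing the distribution of types. With a continuum of coverages, they use the number of claims and the optimality of the monopolist's schedule. With two coverages, they replace optimality by an exclusion restriction and a full support assumption. Aryal, Perrigne, Vuong and Xu (2024) extend the latter result to more coverages and other parametric families of utilities and accident counts, and they develop an estimator. In the identification theorems of both papers, observably identical insurees share one damage distribution and cannot influence their accidents. APV leave dependent damages, damages related to private information, and moral hazard as open problems.

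This paper addresses the three together. An insuree's type consists of her risk aversion and a set of prevention actions. Each action has its own monetary cost, accident rate and damage distribution, so types may be infinite dimensional. We retain constant absolute risk aversion (CARA) and Poisson accidents given the type and the action. We never assume that the offered contracts are optimal.

We consider several data scenarios. With a differentiable continuum of coverages, the joint distribution of risk aversion and claim intensity is identified among buyers of interior deductibles (Proposition 1). With two coverages and no moral hazard, we extend APV's Propositions 3 and 4 to private damage distributions, under exclusion and support conditions that reduce to theirs in their model (Proposition 2).

Our main results concern two coverages, truncated claims and moral hazard. They assume deductibles in a compact positive range, full variation in premiums, and menus that are independent of the whole type. The last condition is stronger than APV's exclusion restriction.

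- Under an ordering condition on types, moving one deductible over an arbitrarily short interval identifies the joint distribution of risk aversion and the claim intensities under *both* coverages (Proposition 3). The condition holds in APV's model and in a nonparametric class of models with unknown prevention costs.
- Under a continuity condition alone, the distribution of risk aversion is identified if and only if the two deductibles can be arbitrarily close (Proposition 4). If deductibles within a menu are always at least $\delta>0$ apart, there are two populations with different mean risk aversion that no such menu can distinguish, whatever its premiums and its number of coverages.

For fixed deductibles, we obtain the sharp identified set (Proposition 5).

Several ingredients come from earlier work. The envelope argument that removes effort from the marginal value of insurance is familiar from Chetty (2006) and Hendren (2017). Landais and Spinnewijn (2021) bound this value by revealed preference, using predicted risk under each coverage, and our inequality (3) is of that kind. Here individual risk is latent. Tracing the outcomes of marginal buyers through prices follows Heckman and Vytlacil (2005) and Einav, Finkelstein and Cullen (2010), and matching individuals by conditional ranks follows Matzkin (2003). Ericson, Kircher, Spinnewijn and Starc (2021) use menu variation to separate risk perceptions from preferences without claims data.

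Our negative result is related to Hoderlein and Mammen (2007) and Hausman and Newey (2016), in which cross sections reveal only average responses. Kono (2025) builds observationally equivalent demand systems from a continuity equation, which we also use. Our construction must match the valuations of several contracts jointly with claims, while each insuree keeps the same risk aversion across contracts.

Section 2 introduces the model. Sections 3 and 4 treat a continuum of coverages and two coverages. Section 5 considers fixed deductibles and the restrictions on observables. Section 6 concludes. Proofs not given in the text are in the Appendix.

## 2 A Model of Insurance with Hidden Prevention

A coverage $(t,d)$ consists of a premium $t$ and a deductible per accident $d\in[\underline d,\overline d]$, where $0\le\underline d<\overline d<\infty$. Insurance is mandatory. An accident generates a claim if and only if its damage exceeds $d$. Unless stated otherwise, we condition on observed characteristics and omit them from the notation.

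**The Benchmark Model**

In APV, an insuree has risk aversion $a$ and a Poisson number of accidents with mean $\theta$. Damages are i.i.d. from a distribution $H$ common to all insurees. Her risk is thus summarized by the measure $\nu=\theta H$, which we call an *intensity*. Let $\mathcal M$ be the set of finite Borel measures on $(0,\infty)$ with the topology of weak convergence, and let $|\nu|$ denote total mass. We allow $\nu$ to be any element of $\mathcal M$ and to be chosen by the insuree.

**Model Assumptions**

**Assumption A1:**

*(i) The insuree's utility is $-\exp(-ax)$ with $a>0$.*

*(ii) She has a set $\mathcal T\subset\mathbb R_+\times\mathcal M$ of actions. Action $(k,\nu)$ costs $k$ in money. It leads to a Poisson number of accidents with mean $|\nu|$ and, given this number, to i.i.d. damages with distribution $\nu/|\nu|$.*

*(iii) For each $d\in[\underline d,\overline d]$, she takes an optimal action $(k_d,\nu_d)$, and $\nu_d(d,\infty)>0$.*

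*(iv) Her type $\tau$ specifies $a$, $\mathcal T$ and these actions. Types are i.i.d. on a standard Borel space, and $a$ and $(\tau,d)\mapsto(k_d,\nu_d)$ are measurable.*

A *structure* is a distribution of types together with its type space. A feature is *identified* if it is the same in any two structures that satisfy the stated assumptions and generate the same observables. There is *no moral hazard* if $\mathcal T$ is a singleton. The benchmark is $\mathcal T=\{(0,\theta H)\}$. Under A1, an insuree's damages share a latent distribution. From the analyst's viewpoint they can therefore depend on each other, on the number of accidents, on risk aversion and on coverage.

The *claim intensity* $\mu_d$ is the restriction of $\nu_d$ to $(d,\infty)$. The *claim rate* is $\lambda(d)=|\mu_d|$.

**Certainty Equivalence**

Under intensity $\nu$, the retained loss $L=\sum_j\min\{D_j,d\}$ satisfies
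$$\log{\rm E}[e^{aL}]=\int\big(e^{a\min\{D,d\}}-1\big)\,\nu(dD)=a\int_0^de^{ay}\nu(y,\infty)\,dy.$$
Thus the certainty equivalent of $(t,d)$ at wealth $w$ is $w-t-V(d)$, where
$$V(d)=\min_{(k,\nu)\in\mathcal T}\Big\{k+\int_0^de^{ay}\nu(y,\infty)\,dy\Big\}.\tag{1}$$
The minimization involves neither $w$ nor $t$, which justifies the notation in A1-(iii). For $d_1>d_2$, the willingness to pay for the lower deductible is $W(d_1,d_2)=V(d_1)-V(d_2)$. Define
$$G(a,\mu)=\int_{d_2}^{d_1}e^{ay}\mu(y,\infty)\,dy.\tag{2}$$

**Lemma 1:** *Under A1, $\lambda(\cdot)$ is nonincreasing, and for $d_1>d_2$,*
$$G(a,\mu_{d_1})\le W(d_1,d_2)\le G(a,\mu_{d_2}),\tag{3}$$
$$W(d_1,d_2)=\int_{d_2}^{d_1}e^{ay}\lambda(y)\,dy.\tag{4}$$

Equation (4) is an envelope formula in the sense of Milgrom and Segal (2002). It shows the difficulty created by moral hazard. The choice between two coverages depends on how the insuree would behave at all intermediate deductibles, none of which is on her menu.

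**Claims**

APV recover the distribution of $\theta$ from the number of claims. Using the amounts as well recovers the distribution of the whole intensity. This is the uniqueness property of Cox processes. See Kallenberg (2017).

**Lemma 2:** *Under A1, given the menu and the chosen deductible $d$, the joint distribution of the number and amounts of claims determines the distribution of $\mu_d$. If all accidents are recorded, the same holds for $\nu_d$.*

## 3 Identification with a Continuum of Deductibles

Suppose that the insurer posts an observed schedule $t(\cdot)$ that is differentiable on $(\underline d,\overline d)$. Each insuree chooses a deductible $d^*$ minimizing $t(d)+V(d)$. By (4), the one-sided first-order conditions at an interior $d^*$ are
$$e^{ad^*}\lambda(d^*-)\le -t'(d^*)\le e^{ad^*}\lambda(d^*+).$$
Because $\lambda$ is nonincreasing, both are equalities and $\lambda$ is continuous at $d^*$. Hence
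$$a=\frac1{d^*}\log\frac{-t'(d^*)}{|\mu_{d^*}|}.\tag{5}$$
Lemma 2 identifies the distribution of $(d^*,\mu_{d^*})$, and (5) is a known function of this pair. This proves our first result.

**Proposition 1:** *Suppose that insurees choose from an observed differentiable schedule and that only damages above the deductible are observed. Under A1, the joint distribution of $(a,d^*,\mu_{d^*})$ among insurees with $d^*\in(\underline d,\overline d)$ is identified.*

In APV's first two scenarios, deductibles have a density whose support starts at zero. In the benchmark, $\mu_{d^*}/|\mu_{d^*}|$ then converges to $H$ as $d^*\downarrow0$, and $\theta=|\mu_{d^*}|/[1-H(d^*)]$. The conclusions of their Propositions 1 and 2 thus follow from the insurees' optimization alone. We use neither the insurer's first-order conditions nor pooling by certainty equivalence.

## 4 Identification with Two Coverages

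A menu now contains $(t_1,d_1)$ and $(t_2,d_2)$ with $d_1>d_2$ and $p=t_2-t_1>0$. Let $\chi\in\{1,2\}$ be the choice. Ties go to the higher deductible, so $\chi=1$ if and only if $W\equiv W(d_1,d_2)\le p$. If $\mu(d_2,\infty)>0$, then $G(\cdot,\mu)$ increases continuously and strictly from $0$ to $\infty$ on $\mathbb R$. Let $\alpha(\mu,p)$ be the solution of $G(\alpha,\mu)=p$.

**Assumption A2:**

*(i) The menu is independent of $\tau$. The pair $(d_1,d_2)$ ranges over a set $\mathcal D$, and $\underline d>0$.*

*(ii) For each pair in $\mathcal D$, $p$ ranges over an interval on which the share of coverage 1 has infimum zero and supremum one.*

As usual, we treat the distribution of observables at every offered menu as known. By Lemma 2, each menu reveals
$$\Pr[\mu_{d_1}\in\cdot\,,\,W\le p]\qquad\text{and}\qquad\Pr[\mu_{d_2}\in\cdot\,,\,W>p].$$
These are monotone in $p$. By A2-(ii), their values outside the interval of offered premiums equal their infima or suprema on it. We thus have the following lemma.

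**Lemma 3:** *Under A1 and A2, for each pair in $\mathcal D$ and $c=1,2$, the distribution $L_c$ of $(\mu_{d_c},W)$ is identified. Conversely, $L_1$ and $L_2$ determine the distribution of choices and claims at every $p$.*

### 4.1 Case 1: No Moral Hazard

With a single action, (1) gives $W=G(a,\mu_{d_2})$. Thus $a=\alpha(\mu_{d_2},W)$, and under A2 the distribution $L_2$ identifies that of $(a,\mu_{d_2})$. No restriction on the private damage distributions is needed.

APV allow the instrument to be correlated with risk, and we can do so too. Let the menu be a function of characteristics $X=(X_0,Z)$. Let $\nu^o$ be the intensity of the accidents that would be recorded under coverage 2. It equals $\nu$ if all accidents are recorded and $\mu_{d_2}$ otherwise.

**Assumption A3:**

*(i) Either all accidents are recorded, or $\nu^o$ is an identified function of $(\mu_{d_1},X)$.*

*(ii) For a known function $R$ of $(\nu^o,X)$, we have $a\perp(\nu^o,Z)\mid(R,X_0)$.*

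*(iii) Given $(R,X_0)$, the distribution of $a$ is continuous and its support is contained in that of $A=\alpha(\nu^o,p)$.*

Condition (i) holds under truncation if, for instance, each insuree has her own real analytic damage density on $(0,\infty)$. By (i) and Lemma 2, the distribution of $(\chi,\nu^o,X)$ is identified. Since $\chi=1$ if and only if $a\le A$, condition (ii) gives
$$\Pr[\chi=1\mid\nu^o,X]=F_{a|R,X_0}(A\mid R,X_0).\tag{6}$$
By continuity, (6) determines $F_{a|R,X_0}$ on the conditional support of $A$. By (iii) there is no mass elsewhere, so this distribution function is identified everywhere. By (ii) it is also that of $a$ given $(\nu^o,X)$.

**Proposition 2:** *Suppose that two coverages are offered, A1 holds and there is no moral hazard. Under A2, the joint distribution of $(a,\mu_{d_2})$ is identified for each pair in $\mathcal D$. Under A3 instead of A2, the joint distribution of $(a,\nu^o)$ given $X$ is identified.*

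In the benchmark with a choice frontier continuous in $Z$, APV's exclusion and support assumptions give A3-(ii, iii) with $R=\theta$. With complete records, $\theta=|\nu^o|$. We then obtain their Proposition 3, which is also Proposition 1 of Aryal, Perrigne, Vuong and Xu (2024).

With truncated records and both coverages sold, let $H_2^*$ be the distribution of claim amounts under coverage 2. Then $\nu^o=|\mu_{d_1}|H_2^*/[1-H_2^*(d_1)]$, so A3-(i) holds. Moreover, $\theta=|\nu^o|/[1-H(d_2|X)]$. We obtain their Proposition 4, namely identification up to $H(d_2|X)$.

### 4.2 Case 2: Moral Hazard with Ordered Types

Under moral hazard, $W$ and $\mu_{d_2}$ no longer determine $a$. By (4), risk aversion is determined by the claim rate together with the *derivative* of $W$ with respect to the deductible. Each insuree is observed at one menu only, so we need to match insurees across menus and across coverages.

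**Assumption A4:**

*(i) $\mathcal D$ contains $\{d_1\}\times I$, where $I$ is a nondegenerate compact interval below $d_1$.*

*(ii) A known measurable statistic $K$ satisfies $K(\mu_d)=K(\mu_{d_1})$ for every type and every $d\in I$.*

*(iii) For each $d\in I$, any two distinct types with the same $K$ and the same $W(d_1,d)$ have claim rates $\lambda$ and $\tilde\lambda$ such that*
$$[\lambda(d_1)-\tilde\lambda(d_1)]\,[\lambda(d)-\tilde\lambda(d)]>0.$$

The interval $I$ may be arbitrarily short and far from $d_1$. The statistic $K$ takes values in a Polish space and may be constant. It collects features of claims that prevention does not affect. Condition (iii) says that, of two insurees who agree on $K$ and on the value of the extra coverage, the same one is riskier under both contracts.

The next lemma gives primitive conditions. Let a type be $(\theta,a,H)$, where $\theta$ is real and $H$ is now private. The insuree chooses an accident rate $q$ at cost $k(q;\theta,H)$, which gives the intensity $qH$. By (1), she minimizes $k(q;\theta,H)+qg$, where the cost of an accident is
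$$g=g(a,d)=\int_0^de^{ay}[1-H(y)]\,dy.$$
Let $q(g;\theta,H)>0$ denote her choice.

**Lemma 4:** *In this model, suppose that (a) distinct damage distributions in the population have distinct conditional distributions above $d_1$, (b) $q(g;\theta,H)$ is strictly increasing in $\theta$, and (c) $g\,q(g;\theta,H)$ is nondecreasing in $g$. If $\underline d>0$, then A4-(ii, iii) hold, with $K$ the distribution of damages conditional on exceeding $d_1$.*

Condition (c) says that the elasticity of accidents with respect to their cost is at most one in absolute value. The analyst need not know the cost function or the family of damage distributions. The dependence among $\theta$, $a$ and $H$ is unrestricted. The benchmark has $q=\theta$ and a single $H$. Another example is $k=\theta^{1+\gamma}q^{-\gamma}/\gamma$ with $\gamma>0$, for which $q=\theta g^{-1/(1+\gamma)}$.

We match insurees with the following version of the conditional rank argument, where $Q$ denotes a left-continuous quantile function.

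**Lemma 5:** *Let $B$, $Y$ and $Y'$ be measurable functions of the type, with $Y$ and $Y'$ real. Suppose that $Y$ and $Y'$ rank any two types with the same $B$ identically, ties included. Then, almost surely,*
$$Y'=Q_{Y'|B}\big(F_{Y|B}(Y\mid B)\mid B\big).\tag{7}$$

The right-hand side uses only the distributions of $(B,Y)$ and $(B,Y')$. Write $W(d)=W(d_1,d)$ and fix $d_0\in I$. By Lemma 3, the distribution of $(\mu_{d_1},W(d_0))$ is identified. We show in three steps that the other variables are identified functions of this pair.

The first step matches insurees across menus. The intensity $\mu_{d_1}$ does not change when the other deductible moves. Take two distinct types with the same $\mu_{d_1}$. They have the same $K$ and the same $\lambda(d_1)$. By A4-(iii), their values of $W(d)$ differ at every $d\in I$. The difference is continuous by (4), so it has a constant sign on $I$. Lemma 5 with $B=\mu_{d_1}$ gives
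$$W(d)=Q_{W(d)|\mu_{d_1}}\Big(F_{W(d_0)|\mu_{d_1}}\big(W(d_0)\mid\mu_{d_1}\big)\Bigm|\mu_{d_1}\Big).$$
The conditional distributions are identified by Lemma 3. The equality holds almost surely at all rational $d\in I$ simultaneously, and continuity gives the whole curve $W(\cdot)$.

The second step matches insurees across coverages. Fix $d\in I$ and let $B=(K,W(d))$. By A4-(ii), $L_1$ gives the distribution of $(B,\lambda(d_1))$ and $L_2$ gives that of $(B,\mu_d)$. By A4-(iii) and Lemma 5,
$$\lambda(d)=Q_{\lambda(d)|B}\big(F_{\lambda(d_1)|B}(\lambda(d_1)\mid B)\mid B\big).$$
Moreover, A4-(iii) implies that distinct types have distinct values of $(B,\lambda(d))$. The conditional distribution of $\mu_d$ given $(B,\lambda(d))$ is therefore a point mass, whose location is identified from $L_2$. Thus $\mu_d$ is an identified function of $(\mu_{d_1},W(d))$, and hence of $(\mu_{d_1},W(d_0))$.

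The third step recovers risk aversion. Since $\lambda$ is monotone, it is discontinuous at $d$ with positive probability exactly when the monotone function ${\rm E}[\arctan\lambda(\cdot)]$ is discontinuous at $d$. This function is identified on $I$ and has at most countably many discontinuities. At any other interior point of $I$, (4) gives almost surely
$$a=\frac1d\log\frac{-W'(d)}{\lambda(d)}.\tag{8}$$
The first two steps supply the numerator and the denominator. We have established our first main result.

**Proposition 3:** *Suppose that two coverages are offered and that only damages above the deductible are observed. Under A1, A2 and A4, the joint distribution of $a$, $\mu_{d_1}$ and $\{(\mu_d,W(d_1,d)):d\in I\}$ is identified.*

In particular, the data identify the distribution of the individual response to coverage $\mu_d(d_1,\infty)-\lambda(d_1)$, jointly with risk and risk aversion, although no insuree is observed under two contracts.

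### 4.3 Case 3: Moral Hazard with Unrestricted Types

We now drop A4 and impose only continuity.

**Assumption A5:** *For each $d\in[\underline d,\overline d]$, the map $r\mapsto\mu_r$ is almost surely continuous at $d$.*

Let $\Delta=\inf\{d_1-d_2:(d_1,d_2)\in\mathcal D\}$. If $\Delta=0$, compactness gives pairs $(d_1^n,d_2^n)\in\mathcal D$ converging to some $(d,d)$ with $d>0$. By (4) and A5, almost surely,
$$\left(\frac1d\log\frac{W(d_1^n,d_2^n)}{(d_1^n-d_2^n)\,|\mu_{d_2^n}|},\ \mu_{d_2^n}\right)\longrightarrow(a,\mu_d).$$
The distribution of the left-hand side is identified by Lemma 3, and so is its weak limit. This proves part (i) of our second main result. Part (ii), proved in the Appendix, shows that no other variation in finite menus can replace a vanishing gap.

**Proposition 4:**

*(i) Suppose that two coverages are offered, only damages above the deductible are observed, and $\Delta=0$. Under A1, A2 and A5, the joint distribution of $(a,\mu_d)$ is identified for every $d$ such that $(d,d)$ is in the closure of $\mathcal D$.*

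*(ii) For every $\delta>0$, there are two structures satisfying A1 and A5 with different values of ${\rm E}[a]$ and the following property. They generate the same joint distribution of choices, accidents and damages at every exogenously assigned finite menu whose deductibles lie in $[\underline d,\overline d]$ and are at least $\delta$ apart, whatever the premiums.*

*Consequently, under A1, A2 and A5, if each pair in $\mathcal D$ is offered at every $p>0$, the distribution of risk aversion is identified if and only if $\Delta=0$.*

In the two structures of part (ii), risk aversion takes finitely many values, claim rates are bounded and bounded away from zero, and all insurees have the same damage distribution. Every damage exceeds $\overline d$, so truncation plays no role. The failure comes from heterogeneity in prevention costs. Part (ii) also shows that A4-(ii, iii) cannot simply be removed from Proposition 3. It does not assert that every structure has an observationally equivalent alternative.

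## 5 Fixed Deductibles and Restrictions on Observables

In many data sets only premiums vary. Suppose that $\mathcal D$ is a single pair, and take $[\underline d,\overline d]=[d_2,d_1]$. Inequality (3) is equivalent to
$$a^-\equiv\alpha(\mu_{d_2},W)\ \le\ a\ \le\ \alpha(\mu_{d_1},W)\equiv a^+.\tag{9}$$
The distributions of $(a^-,W)$ and $(a^+,W)$ are known from $L_2$ and $L_1$. The next proposition shows that (9) exhausts the content of the model.

**Proposition 5:** *For $c=1,2$, let $L_c$ be a distribution of pairs consisting of a nonzero finite measure on $(d_c,\infty)$ and a positive number $W$. Let $L_0$ be a distribution of $(a,W)$ on $(0,\infty)^2$. Some structure satisfying A1 generates $(L_0,L_1,L_2)$ if and only if the three have the same marginal distribution of $W$ and, almost surely,*
$$F_{a^+|W}(\cdot\mid W)\le F_{a|W}(\cdot\mid W)\le F_{a^-|W}(\cdot\mid W).\tag{10}$$

Under A1 and A2, the inequalities (10), together with $a>0$, therefore describe the sharp identified set for the distribution of $a$ given $W$. They also give all the restrictions on $(L_1,L_2)$. The marginals of $W$ must agree, $a^+$ must be positive, and $a^+$ must stochastically dominate $a^-$ given $W$.

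The lower bound $a^-$ is the value assigned under A2 in Section 4.1. Ignoring moral hazard in that procedure thus weakly understates risk aversion at every quantile. Cohen and Einav (2007) argue informally for a bias in this direction.

Lastly, the interval $I$ in Proposition 3 cannot be reduced to a point. Take a benchmark structure with $H(d_1)>H(d_2)$, so that $a<a^+$ for every type. The proof of Proposition 5 replaces each type by one with risk aversion $a^+$ and the same $(\mu_{d_1},\mu_{d_2},W)$. The two structures are observationally equivalent, and both satisfy A4-(ii, iii) at the single pair.

## 6 Conclusion

Risk aversion can be separated from risk when damages depend on private information and insurees take hidden precautions. With a continuum of coverages, the insuree's first-order condition suffices at interior choices. With two coverages, exogenous menus and full premium variation, the answer depends on the deductibles. Fixed deductibles give sharp bounds. Local variation gives point identification for ordered types. For types restricted only by continuity, the gap between deductibles must be allowed to vanish.

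We have maintained CARA utility, monetary prevention costs, conditionally Poisson accidents and the reporting of every damage above the deductible. Relaxing these assumptions is left for future work, as is estimation based on (5) and (8).

## Appendix

**Proof of Lemma 1:** The action taken at $d_2$ is available at $d_1$, and conversely. Hence (1) gives
$$\int_{d_2}^{d_1}e^{ay}\nu_{d_1}(y,\infty)\,dy\le W(d_1,d_2)\le\int_{d_2}^{d_1}e^{ay}\nu_{d_2}(y,\infty)\,dy.$$
For $y\in[d_2,d_1]$, we have $\nu_{d_1}(y,\infty)\ge\mu_{d_1}(y,\infty)=\lambda(d_1)$ and $\nu_{d_2}(y,\infty)=\mu_{d_2}(y,\infty)\le\lambda(d_2)$. This gives (3) and
$$\lambda(d_1)\int_{d_2}^{d_1}e^{ay}dy\le W(d_1,d_2)\le\lambda(d_2)\int_{d_2}^{d_1}e^{ay}dy.$$
Thus $\lambda$ is nonincreasing. Summing these inequalities over a partition of $[d_2,d_1]$ and letting its mesh vanish gives (4). $\Box$

**Proof of Lemma 2:** All expectations are conditional on the menu and the choice. For a Borel function $f$ with values in $[0,1]$, A1-(ii) gives
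$${\rm E}\Big[\prod_j\big(1-f(D_j)\big)\Big]={\rm E}\Big[\exp\Big(-\int f\,d\mu_d\Big)\Big],$$
where the product runs over claims. For any bounded $f\ge0$, the data thus determine ${\rm E}[\exp(-s\int f\,d\mu_d)]$ for small $s>0$, and by analyticity for all $s>0$. Taking simple functions $f$ gives the Laplace transform of $(\mu_d(E_1),\ldots,\mu_d(E_n))$ for any Borel sets $E_1,\ldots,E_n$. These transforms determine the distribution of $\mu_d$. The argument for $\nu_d$ is identical. $\Box$

**Proof of Lemma 4:** Prevention only rescales $H$, so A4-(ii) holds. By (a), types with the same $K$ have the same $H$, which we fix and omit. Revealed preference implies that $q(g;\theta)$ is nonincreasing in $g$. Since $\lambda(y)=q(g(a,y);\theta)[1-H(y)]$, a change of variables in (4) gives
$$W(d_1,d)=\int_{\log g(a,d)}^{\log g(a,d_1)}e^sq(e^s;\theta)\,ds.$$
This is strictly increasing in $\theta$ by (b).

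The integrand is positive and nondecreasing in $s$ by (c), and the lower limit increases with $a$. The length of the interval increases strictly with $a$, because in
$$\frac{g(a,d_1)}{g(a,d)}-1=\frac{\int_d^{d_1}e^{a(y-d)}[1-H(y)]\,dy}{\int_0^de^{a(y-d)}[1-H(y)]\,dy}$$
the numerator increases strictly and the denominator decreases. Thus $W$ is also strictly increasing in $a$.

Two distinct types with the same $W$ can therefore be labelled so that $\theta<\tilde\theta$ and $a>\tilde a$. At every deductible $y$,
$$q(g(a,y);\theta)\le q(g(\tilde a,y);\theta)<q(g(\tilde a,y);\tilde\theta).$$
Hence $\lambda(y)<\tilde\lambda(y)$, which gives A4-(iii). $\Box$

**Proof of Lemma 5:** For almost every $b$, the conditional distribution of types given $B=b$ is concentrated on $\{B=b\}$. Within this set, the types weakly below a given type are the same for $Y$ and $Y'$. Thus $F_{Y|B}(Y|B)=F_{Y'|B}(Y'|B)$ almost surely. Any real random variable $U$ satisfies $Q_U(F_U(U))=U$ almost surely, with or without atoms. Applying this to $Y'$ given $B$ yields (7). $\Box$

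**Proof of Proposition 4-(ii):** We construct a finite *signed* measure on types that gives zero mass to every observable event but has a nonzero marginal in $a$. Its positive and negative parts will be the two structures. The "law" of a variable under a signed measure means the image measure. All types used are indexed by finitely many real parameters, and measures are understood to be on this parameter space.

*Step 1: A family of types.* Fix $a_0>0$ and a distribution $H$ on $(\overline d,\infty)$. Consider a continuous, piecewise smooth, compactly supported function $b:\mathbb R\to\mathbb R$ with right derivative $b'$. Call it *admissible* if $|b'|\le1/2$ and $b'(d)-a_0d/2$ is nonincreasing. A finite sum of admissible functions supported on disjoint closed intervals is admissible.

For $a\ge a_0$ and admissible $b$, set
$$\lambda(d)=e^{-ad}[1+b'(d)].$$
This is positive. It is nonincreasing because, for $r<d$,
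$$\log[1+b'(d)]-\log[1+b'(r)]\le2\max\{b'(d)-b'(r),0\}\le a_0(d-r).$$
Let $\tau(a,b)$ have risk aversion $a$ and actions $(k_r,\lambda(r)H)$ for $r\in[\underline d,\overline d]$, where
$$k_r=M+r+b(r)-\lambda(r)\int_0^re^{ay}dy$$
and the constant $M$ makes all costs nonnegative. At deductible $d$, the objective in (1) for action $r$ equals
$$M+d+b(d)+\int_r^de^{ay}[\lambda(r)-\lambda(y)]\,dy.$$
The integral is nonnegative for $r$ on either side of $d$. Thus $r=d$ is optimal, and we let the type choose it. Her claim intensity is $\lambda(d)H$, and $V(d)=M+d+b(d)$.

*Step 2: Signed measures with prescribed marginals.* Let $U=(\underline d-\delta,\overline d+\delta)$. Call $(b(d),b'(d))$ the *state* of $b$ at $d$.

**Lemma A.1:** *There is $\varepsilon\in(0,1)$, depending only on $\delta$ and $a_0$, with the following property. Let $\rho_d(x,v)$ be a smooth real function on $U\times\mathbb R^2$ that vanishes for $(x,v)\notin[-\varepsilon,\varepsilon]^2$ and satisfies*
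$$\iint\rho_d\,dx\,dv=1,\qquad\partial_d\int\rho_d\,dv+\partial_x\int v\rho_d\,dv=0.\tag{A.1}$$
*Then there is a finite signed measure $\Pi$ of mass one on admissible functions such that, for any $d_1,\ldots,d_C\in[\underline d,\overline d]$ at least $\delta$ apart, the states at these points have joint law $\rho_{d_1}\otimes\cdots\otimes\rho_{d_C}$. For each $d$, the functions with a kink at $d$ form a $|\Pi|$-null set.*

*Proof.* We split $\rho$ into local pieces, realize each piece by functions with short support, and then combine the pieces.

Let $\gamma=\delta/9$. Choose finitely many $z_j\in[\underline d,\overline d]$ and smooth functions $\beta_j$ supported in $(z_j-\gamma,z_j+\gamma)$ that sum to one on a neighborhood of $[\underline d,\overline d]$. Let $J_j=[z_j-2\gamma,z_j+2\gamma]$. Fix a smooth $\zeta$ that equals one on $[-\gamma,\gamma]$ and is supported in $[-2\gamma,2\gamma]$. For $|r-z_j|<\gamma$ and $|x|,|v|\le\varepsilon$, define
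$$b_{j,r,x,v}(d)=\zeta(d-z_j)\big[x+\varepsilon\min\{d-r,0\}+v\max\{d-r,0\}\big].$$
This function is supported in $J_j$. At $r$, its slope moves from $\varepsilon$ down to $v$. Elsewhere, its first two derivatives are bounded by $\varepsilon$ times a constant depending only on $\gamma$. We fix $\varepsilon$ small enough that all these functions are admissible.

Let $e_0$ be the unit mass at $(0,0)$, and put
$$\eta_d=\rho_d-e_0,\qquad\Gamma_d(x)=\eta_d\big((-\infty,x]\times\mathbb R\big).$$
Then $\Gamma_d$ vanishes outside $[-\varepsilon,\varepsilon]$, $\partial_d\Gamma_d$ is smooth, and $\partial_x\Gamma_d$ is the $x$-marginal of $\eta_d$. Take a smooth $\omega(v)$ supported in $[-\varepsilon,\varepsilon]$ with $\int\omega=0$ and $\int v\omega=1$. Define
$$\eta_d^j=\beta_j(d)\,\eta_d-\beta_j'(d)\,\Gamma_d(x)\,\omega(v),$$
extended by zero for $d\notin U$. We have $\sum_j\eta_d^j=\eta_d$ on $[\underline d,\overline d]$.

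Since $(\partial_d+v\partial_x)e_0=0$, the distributional derivative $S_d^j=(\partial_d+v\partial_x)\eta_d^j$ is
$$S_d^j=\beta_j(\partial_d+v\partial_x)\rho_d+\beta_j'\eta_d-(\beta_j''\Gamma_d+\beta_j'\partial_d\Gamma_d)\,\omega-\beta_j'(\partial_x\Gamma_d)\,v\omega.$$
This is a signed measure on $[-\varepsilon,\varepsilon]^2$ with total variation bounded in $d$. Its $x$-marginal is zero. Indeed, on integrating out $v$, the first term vanishes by (A.1), the third vanishes because $\int\omega=0$, and the second and fourth cancel.

Let $\Phi_u(x,v)=(x+uv,v)$. For a smooth test function $f$, the derivative in $r$ of $\int f\circ\Phi_{d-r}\,d\eta_r^j$ is $\int f\circ\Phi_{d-r}\,dS_r^j$. Integrating in $r$ gives
$$\eta_d^j=\int_{-\infty}^d(\Phi_{d-r})_*S_r^j\,dr,\tag{A.2}$$
where the star denotes the image measure.

Let $\pi_j$ be the law of $b_{j,r,x,v}$ under $S_r^j(dx,dv)\,dr$. It has mass zero. We claim that the state at $d$ has law $\eta_d^j$ under $\pi_j$. For $r>d$, the state does not depend on $v$. These values of $r$ contribute nothing, because $S_r^j$ has zero $x$-marginal. For $r<d$, the state is $\Lambda_d\Phi_{d-r}(x,v)$, where $\Lambda_d(x,v)=(\zeta x,\zeta'x+\zeta v)$ with $\zeta$ and $\zeta'$ evaluated at $d-z_j$. By (A.2), its law is $(\Lambda_d)_*\eta_d^j$. If $|d-z_j|<\gamma$, then $\Lambda_d$ is the identity. Otherwise $\eta_d^j=0$. This proves the claim.

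For a set $\mathcal S$ of indices whose intervals $J_j$ are pairwise disjoint, let $\pi_{\mathcal S}$ be the law of $\sum_{j\in\mathcal S}b_j$ under $\bigotimes_{j\in\mathcal S}\pi_j$. For the empty set, this is the unit mass at $b=0$. Put $\Pi=\sum_{\mathcal S}\pi_{\mathcal S}$, which has mass one.

Now take $d_1,\ldots,d_C$ at least $\delta$ apart. Since $8\gamma<\delta$, each $J_j$ contains at most one of them, and intervals containing different points are disjoint. If an interval of $\mathcal S$ contains none of the points, then $\pi_{\mathcal S}$ contributes nothing to the joint law of the states, because the corresponding $\pi_j$ has mass zero. The remaining sets $\mathcal S$ are obtained by selecting, separately for each $c$, either no interval or one interval containing $d_c$. The joint law is therefore
$$\bigotimes_{c=1}^C\Big(e_0+\sum_{j:\,d_c\in J_j}\eta_{d_c}^j\Big)=\bigotimes_{c=1}^C\rho_{d_c}.$$
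Lastly, each kink location $r$ is integrated against a measure that is absolutely continuous in $r$, which gives the final assertion. $\Box$

*Step 3: The choice of marginals.* Fix an integer $N\ge1+(\overline d-\underline d)/\delta$, so that every menu under consideration has at most $N$ coverages. Choose smooth functions $\psi_0,\psi_1$ supported in $[1-\varepsilon/2,1+\varepsilon/2]$ with
$$\int\psi_0=1,\qquad\int\ell\,\psi_0(\ell)\,d\ell=0,\qquad\int\psi_1=0,\qquad\int\ell\,\psi_1(\ell)\,d\ell=1.$$
Choose $h>0$ so small that $|e^{ihd}\ell-1|\le\varepsilon$ for all $\ell$ in this interval, $d\in U$ and $i=0,\ldots,N+1$. Here $i$ is an integer index. Set $a_i=a_0+ih$. Choose a smooth $\kappa$ supported in $[-\varepsilon,\varepsilon]$ with $\int\kappa=0$ and $\int\kappa(r)e^{-hr}dr=1$. These functions exist because they may take either sign and each pair of constraints is linearly independent.

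For real $s$, define
$$\varphi_s(y,d)=e^{hy}\kappa(d-y)\,(e^{-hd}-s),\qquad n_s(y,d)=\partial_y\int_d^\infty\varphi_s(y,r)\,dr.$$
Both are affine in $s$. The choice of $\kappa$ gives $\int_{\mathbb R}\varphi_s(y,r)\,dr=1$. Hence $\int_d^\infty\varphi_s(y,r)\,dr$ equals zero for $y\le d-\varepsilon$ and one for $y\ge d+\varepsilon$. It follows that $n_s(\cdot,d)$ is supported in $[d-\varepsilon,d+\varepsilon]$ and integrates to one. By construction, $\partial_dn_s+\partial_y\varphi_s=0$.

Let $\rho_d^{is}$ be the law of $(x,v)=(y-d,\ e^{ihd}\ell-1)$ when $(y,\ell)$ has the signed density
$$n_s(y,d)\,\psi_0(\ell)+e^{-ihd}\varphi_s(y,d)\,\psi_1(\ell).\tag{A.3}$$
It is smooth and supported in $[-\varepsilon,\varepsilon]^2$. Moreover,
$$\int\rho_d^{is}\,dv=n_s(x+d,d),\qquad\int v\rho_d^{is}\,dv=(\varphi_s-n_s)(x+d,d),$$
so (A.1) holds. Let $\Pi^{is}$ be given by Lemma A.1, and let $\sigma^{is}$ be its image under $b\mapsto\tau(a_i,b)$.

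For a menu with deductibles $d_1,\ldots,d_C$, define
$$Y_c=d_c+b(d_c)=V(d_c)-M,\qquad\ell_c=e^{a_0d_c}\lambda(d_c).$$
Under $\sigma^{is}$, we have $\ell_c=e^{-ihd_c}[1+b'(d_c)]$. The joint density of the pairs $(Y_c,\ell_c)$ is thus the product over $c$ of (A.3) evaluated at $d_c$.

*Step 4: Cancellation.* Let $P_0,\ldots,P_N$ be the Lagrange interpolation polynomials for the nodes $0,\ldots,N$. Define weights $m_{is}$ by
$$\sum_{i=0}^{N+1}m_{is}u^i=(u-1)P_s(u),\qquad s=0,\ldots,N.$$
For every polynomial $P$ of degree at most $N$,
$$\sum_{i,s}m_{is}\,u^iP(s)=(u-1)P(u).\tag{A.4}$$
Let $\sigma=\sum_{i,s}m_{is}\sigma^{is}$, which does not depend on the menu. Fix a menu and a coverage $c$. Under $\sigma$, the vector $(Y_1,\ldots,Y_C,\ell_c)$ has density
$$\psi_0(\ell)\sum_{i,s}m_{is}\,T_0(s)+\psi_1(\ell)\sum_{i,s}m_{is}\,e^{-ihd_c}\,T_1(s),$$
where
$$T_0(s)=\prod_{c'}n_s(y_{c'},d_{c'}),\qquad T_1(s)=\varphi_s(y_c,d_c)\prod_{c'\ne c}n_s(y_{c'},d_{c'}).$$
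These are polynomials in $s$ of degree at most $C\le N$. The first sum is zero by (A.4) at $u=1$. The second is $(u-1)T_1(u)$ at $u=e^{-hd_c}$. It is also zero, because $\varphi_s(\cdot,d_c)$ vanishes at $s=e^{-hd_c}$. Thus the law of $(Y_1,\ldots,Y_C,\ell_c)$ under $\sigma$ is the zero measure.

On the other hand, (A.4) with $P=1$ shows that the marginal of $a$ under $\sigma$ puts mass $1$ on $a_1$, mass $-1$ on $a_0$ and no mass elsewhere. The positive and negative parts $\sigma^+$ and $\sigma^-$ therefore have the same finite mass $m\ge1$. Let $F^\pm=\sigma^\pm/m$. These probability distributions satisfy A1 by Step 1 and A5 by the last assertion of Lemma A.1. Their mean risk aversions differ by $h/m>0$.

For each $c$, the vector $(Y_1,\ldots,Y_C,\ell_c)$ has the same distribution under $F^+$ and $F^-$. Whatever the premiums, the event that coverage $c$ is chosen depends only on $(Y_1,\ldots,Y_C)$. The intensity of accidents under that coverage is $e^{-a_0d_c}\ell_cH$. Hence the two structures generate the same choices, accidents and damages. $\Box$

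**Proof of Proposition 5:** Necessity follows from (9).

For sufficiency, draw $W$ from the common marginal together with an independent uniform variable. Let $a^-$, $a$ and $a^+$ be the corresponding conditional quantiles given $W$. By (10), $a^-\le a\le a^+$. Draw $\mu^1$ from $L_1$ conditionally on $(W,a^+)$ and $\mu^2$ from $L_2$ conditionally on $(W,a^-)$. The three marginals are then $L_0$, $L_1$ and $L_2$, and almost surely
$$G(a,\mu^1)\le W\le G(a,\mu^2).$$

Give this insuree the two actions $(k^c,\mu^c)$, $c=1,2$, where
$$k^c=M+W\,\mathbf 1\{c=1\}-\int_0^{d_c}e^{ay}\mu^c(y,\infty)\,dy.$$
Here $M$ is the sum of the two integrals, so both costs are nonnegative. Let $C_c(d)$ be the objective in (1) for action $c$. Then
$$C_2(d_2)=M\le M+W-G(a,\mu^1)=C_1(d_2),$$
$$C_1(d_1)=M+W\le M+G(a,\mu^2)=C_2(d_1).$$
Thus action $c$ is optimal at $d_c$, and we let the insuree choose it there. This gives $\mu_{d_c}=\mu^c$ and $V(d_1)-V(d_2)=W$.

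At intermediate deductibles, let her choose the cheaper action, and action 1 in case of a tie. It remains to check that her claim rate is positive. This is clear under action 1. If $\mu^2(d,\infty)=0$ for some $d<d_1$, then $C_2(d)=C_2(d_1)\ge C_1(d_1)>C_1(d)$, so action 2 is not chosen at $d$. Hence A1 holds. $\Box$
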